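# Nearby Stable Partitions After Every Valuation Update in Symmetric Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences in a coalition formation game change, one would like to restore stability by moving few agents. For symmetric additively separable hedonic games with valuations in $\{-1,0,1\}$, Frank, Novaković, and Romen showed that constantly many moves suffice on average over a long sequence of updates. We determine what can be guaranteed for each individual update in these games. A randomized online rule, which uses exponential time, maintains a Nash stable partition of $n$ agents and moves $O(\log n)$ of them in expectation at every update. This is optimal, even among rules that know all updates in advance. Deterministic rules must sometimes move $\Omega(n)$ agents. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time online rule moves only $O(n^{1-\varepsilon})$ agents in expectation at every update, for any fixed $\varepsilon>0$. The upper bound follows from a general theorem on local optima of slowly changing potential functions.

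## 1 Introduction

Project teams, study groups, and teams of robots often persist while their members revise their opinions of one another. A single revision can give someone a reason to leave her group, and her departure can set off others. Since reorganizing is costly, an organizer wants to answer each revision with a stable arrangement close to the present one.

Hedonic games [Drèze and Greenberg, 1980] model such situations. In additively separable hedonic games (ASHGs), an agent values a coalition by adding up her valuations for its members. If valuations are symmetric, there is always a Nash stable partition, in which nobody gains by switching coalitions [Bogomolnaia and Jackson, 2002].

Frank, Novaković, and Romen [2026] study ASHGs whose valuations change one at a time. For symmetric valuations in $\{-1,0,1\}$, they obtain two contrasting results. Given a stable partition and one update, it is NP-hard to find a closest stable partition of the new game. Over a long sequence of updates, however, letting agents deviate costs only a constant number of moves on average.

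Neither result says whether an organizer can keep *each* reorganization small. The hardness result starts from a partition chosen by an adversary, which a careful organizer might never have entered. The average bound allows an adversary to prepare an update that is certain to move a constant fraction of the agents. We therefore let the organizer choose all partitions and ask for a guarantee that holds at every update.

## 2 Our Contribution

We answer this question for Nash stability in symmetric games with valuations in $\{-1,0,1\}$. Table 1 gives an overview.

First, we give a randomized online rule that moves $O(\log n)$ agents in expectation at every update. The bound holds even if updates are chosen in response to earlier partitions, and the average number of moves remains constant. The rule takes exponential time, or polynomial time with an NP oracle. It sometimes moves a group before stability requires it, with probability inversely proportional to the size of the group. The analysis applies to any slowly changing potential on a finite metric space. In particular, it covers arbitrary symmetric integer valuations if each update has bounded size.

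Second, we prove a matching $\Omega(\log n)$ lower bound, which holds even if the whole update sequence is known in advance. Without randomization, the answer is $\Theta(n)$.

Third, we show that efficient online rules cannot even achieve $O(n^{1-\varepsilon})$ unless $\mathrm{NP}=\mathrm{RP}$. Hardness thus persists when the organizer picks her own partitions, and the gap between what is possible and what is efficiently computable is exponential.

| Guarantee | Rules | Agents moved |
|---|---|---|
| long-run average | deterministic, online, polynomial time | $O(1)$ [Frank et al., 2026] |
| every update, in expectation | randomized, online or offline | $\Theta(\log n)$ (Cor. 1, Th. 3) |
| every update | deterministic, online or offline | $\Theta(n)$ (Th. 2) |
| every update, in expectation | randomized, online, polynomial time | not $O(n^{1-\varepsilon})$ unless $\mathrm{NP}=\mathrm{RP}$ (Th. 4) |

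*Table 1: The cost of maintaining Nash stability in symmetric ASHGs with valuations in $\{-1,0,1\}$.*

## 3 Related Work

Computing a Nash stable partition of a symmetric ASHG is PLS-complete [Gairing and Savani, 2019], although it is easy for bounded integer valuations. Brandt et al. [2024] and Boehmer et al. [2025] study when sequences of deviations converge. The closest work to ours is that of Frank et al. [2026], from whom we take the update model and the cost measure.

In dynamic algorithms, the number of changes to a solution is called recourse. Censor-Hillel et al. [2016] maintain a maximal independent set with constant expected recourse at every update, and show that deterministic algorithms need linear recourse. Bernstein et al. [2019] turn per-update bounds on expected running time into high-probability bounds. Their conversion switches between solutions and does not control recourse. For set cover, Gupta et al. [2017] obtain a logarithmic approximation with constant worst-case recourse in exponential time. Paul and Solomon [2026] achieve this in polynomial time by performing the most urgent repairs first. Theorem 4 rules out the analogous improvement for Nash stability, unless $\mathrm{NP}=\mathrm{RP}$.

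Several of our ideas have precedents. Comparing a gain in potential with the distance travelled goes back to Ekeland [1974]. Balliu et al. [2025] compute local optima in distributed networks by moving groups with a large gain per member, using a sequence of thresholds to prevent cascades. Serving the largest backlog first, at a logarithmic loss, is familiar from Dietz and Sleator [1987]. Our lower bounds pass through threshold networks as in Hopfield [1982]. The hardness proof hides a solution in a nonnegative direction of a quadratic form, in the spirit of Murty and Kabadi [1987].

## 4 Model

### 4.1 Hedonic Games

A *symmetric ASHG* $G=(N,v)$ consists of a set $N$ of $n\ge2$ agents and a valuation $v(a,b)=v(b,a)$ for each pair of distinct agents. In a partition $\pi$ of $N$, agent $a$ belongs to the coalition $\pi(a)$ and has utility $\sum_{b\in\pi(a)\setminus\{a\}}v(a,b)$. If all valuations lie in $\{-1,0,1\}$, the game is a symmetric *friend-enemy-and-neutral game* (FENG).

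### 4.2 Stability

A *move* takes one agent to another coalition or to a new singleton coalition. A partition is *Nash stable* (NS) if no agent can raise her utility by a move. Nash stability implies individual, contractual Nash, and contractual individual stability, so our upper bounds also apply to these notions.

The *potential* $\Phi_G(\pi)$ is the sum of $v(a,b)$ over all unordered pairs that share a coalition. A move changes the potential by exactly the change in the mover's utility.

### 4.3 Problem Statement

The *distance* $d(\pi,\pi')$ is the least number of moves that turn $\pi$ into $\pi'$. It is a metric, is at most $n$, and can be computed in polynomial time [Day, 1981].

An *update sequence* is a sequence of games $G_0,G_1,\dots$ on the same agents, in which consecutive games differ in the valuation of one pair. A *rule* chooses, possibly at random, an NS partition $\pi_t$ of every $G_t$. It is *online* if it chooses $\pi_t$ before seeing $G_{t+1}$, and *offline* if it sees the whole sequence first. The *per-update distance* of a rule is the supremum of
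$$\mathbb E\big[d(\pi_{t-1},\pi_t)\big]$$
over all $t\ge 1$ and all update sequences with $n$ agents in the class under consideration.

Unlike in Frank et al. [2026], the rule also chooses $\pi_0$. Our results for FENGs are unchanged if one instead starts from an arbitrary partition of the all-zero game. Every partition maximizes the potential of that game, and fewer than $n^2$ updates lead from it to any FENG.

## 5 Results

We start with the upper bound and turn to lower bounds in Sections 6 and 7. Proofs that are omitted or sketched are given in full in the appendix.

Let $(\Omega,d)$ be a finite metric space with at least two points, whose nonzero distances lie in $[1,n]$ for some $n\geq 2$. For $\Phi\colon\Omega\to\mathbb R$, write $\operatorname{osc}\Phi=\max\Phi-\min\Phi$. The *slope* at $x$ and the *excess* of $x$ at price $s\ge0$ are
$$\sigma(\Phi,x)=\max_{y\ne x}\frac{\Phi(y)-\Phi(x)}{d(x,y)},\qquad E_s(\Phi,x)=\max_{y\in\Omega}\big(\Phi(y)-\Phi(x)-s\,d(x,y)\big).$$
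A point $y$ attaining the first maximum is *steepest* from $x$. The excess is nonnegative and nonincreasing in $s$. It is positive exactly when $\sigma(\Phi,x)>s$.

The useful property of a steepest point is that moving there does not increase the excess at any price.

**Lemma 1.** *For all $s\ge0$, all $x,y\in\Omega$, and all functions $\Phi,\Phi'$, the following hold.*

1. $E_s(\Phi',x)\le E_s(\Phi,x)+\operatorname{osc}(\Phi'-\Phi)$.
2. $E_s(\Phi,y)\le E_s(\Phi,x)-\big(\Phi(y)-\Phi(x)-s\,d(x,y)\big)$.
3. *If $\sigma=\sigma(\Phi,x)>0$ and $y$ is steepest from $x$, then* $E_s(\Phi,y)\le E_s(\Phi,x)-\max\{\sigma-s,0\}\,d(x,y)$.

> **Algorithm 1: SteepestJump**
>
> **Input:** a positive integer $\delta$ and, one at a time, functions $\Phi_0,\Phi_1,\dots$ with $\operatorname{osc}(\Phi_t-\Phi_{t-1})\le\delta$.
>
> Set $L=\lceil2\log_2n\rceil$ and $K=32\delta L$. Let $x$ maximize $\Phi_0$, and output $x_0=x$. On receiving $\Phi_t$:
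>
> 1. For $i=1,\dots,K$, perform the following *round*. Set $\Phi=\Phi_{t-1}+\frac iK(\Phi_t-\Phi_{t-1})$. If $\sigma(\Phi,x)>\frac14$, take a steepest point $y$ and set $x\gets y$ with probability $1/d(x,y)$.
> 2. If $\sigma(\Phi_t,x)\ge1$, *reset* $x$ to a point $y$ that maximizes $\Phi_t(y)-\frac14d(x,y)$.
> 3. Output $x_t=x$.

**Theorem 1.** *Algorithm 1 has the following properties, even if each $\Phi_t$ depends on the random choices made at earlier updates.*

1. *With certainty, $\sigma(\Phi_t,x_t)<1$ for every $t$.*
2. *With certainty, $\sum_{t=1}^Td(x_{t-1},x_t)\le4\delta T$ for every $T$.*
3. *For every $t\geq1$, we have $\mathbb E[d(x_{t-1},x_t)]\le\delta\,(32\lceil2\log_2n\rceil+9)$.*

*Proof sketch.* Each round has expected cost at most $1$, so the task is to make a reset unlikely at every fixed update. We add up the excesses at $L+1$ prices between $\frac14$ and $\frac12$, with weights $1,2,\dots,2^L$. A change of the potential can raise only the terms whose price is below the new slope. If there are at least two such terms, the random jump more than cancels this rise in expectation. The expected sum therefore stays $O(n+\delta)$, whereas a reset requires a sum of at least $n^2/2$. ∎

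**Corollary 1.** *Consider symmetric ASHGs with integer valuations, where each update changes a valuation by at most $\delta\in\mathbb N$. There is a randomized online rule with per-update distance $O(\delta\log n)$ that makes at most $4\delta T$ moves during the first $T$ updates. For symmetric FENGs, its per-update distance is $O(\log n)$.*

*Proof.* Apply Theorem 1 to the space of partitions with $\Phi_t=\Phi_{G_t}$. The function $\Phi_t-\Phi_{t-1}$ takes only two values, namely zero and the change in the valuation, so its oscillation is at most $\delta$. A beneficial move has distance $1$ and raises the potential by at least $1$. Hence a partition with slope below $1$ is NS. For FENGs, take $\delta=2$. ∎

The same argument maintains a local optimum of any integer potential that changes by $O(1)$ per update, when distance counts local moves and the diameter is at most $n$. An example is a locally optimal cut of an unweighted graph under edge insertions and deletions.

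For FENGs, the rule runs in polynomial time with an NP oracle, since it only needs to find a partition of maximum potential at each distance from the current one.

## 6 Lower Bounds

### 6.1 Threshold Systems

All our lower bounds use the same embedding. A *threshold system* has $k$ binary variables, divided into groups $V_1,\dots,V_g$. Each variable $a$ has an integer *threshold* $\theta_a$. Distinct variables have a *coupling* $J_{ab}=J_{ba}$, which lies in $\{-2,0,2\}$ within a group and in $\{-1,0,1\}$ between groups. Couplings that we do not specify are zero.

In a state $x\in\{0,1\}^k$, variable $a$ is *active* if $x_a=1$. Its *field* is
$$f_a(x)=\sum_{b\ne a}J_{ab}x_b-\theta_a.$$
A state is *stable* if active variables have nonnegative fields and inactive variables have nonpositive fields. A *step* changes one threshold by $1$.

**Lemma 2.** *Consider a sequence of threshold systems generated by steps, with all thresholds in $[-B,B]$ for an integer $B$. For some $n_0=O(g^2k+B)$ and every $n\ge n_0$, there are an update sequence of symmetric FENGs with $n$ agents, having one update per step, and a map $\pi\mapsto x(\pi)$ such that:*

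1. *If $\pi$ is NS in one of the games, then $x(\pi)$ is stable in the corresponding system.*
2. *If $\pi$ and $\pi'$ are each NS in one of the games, then $d(\pi,\pi')\ge\|x(\pi)-x(\pi')\|_1$.*

*The first game and the map can be computed from the first system, $B$, and $n$ in time polynomial in $n$.*

As a first application, we show that randomization is necessary.

**Theorem 2.** *For all sufficiently large $n$, there is an update sequence of symmetric FENGs with $n$ agents on which every sequence of NS partitions has two consecutive members at distance $\Omega(n)$.*

*Proof.* Take one group of $k$ variables with all couplings equal to $2$. Start with all thresholds at $-1$, and raise them in round-robin order until all equal $2k-1$.

If $a$ is active and $b$ is inactive in a stable state with $Y$ active variables, then $\theta_a\le2(Y-1)$ and $\theta_b\ge2Y$. This is impossible, since thresholds never differ by more than $1$. Hence all variables agree in every stable state. All fields are positive at the start and negative at the end, so some step changes all $k$ variables. Lemma 2 applies with $k=\Omega(n)$. ∎

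### 6.2 Randomized Rules

In the preceding example, a randomized offline rule has only one large jump to schedule. To defeat every randomized rule, we let logarithmically many time scales act on the same agents.

**Theorem 3.** *In symmetric FENGs, every randomized rule, even an offline one, has per-update distance $\Omega(\log n)$.*

*Proof sketch.* There are $L=\Theta(\log n)$ levels, each with a demand that is either positive or negative. Demands shrink by a factor of $3$ from one level to the next, and the adversary reverses them like the digits of a binary counter. Reversing a demand takes a number of updates proportional to its size.

Demand is served by *leaders*. A leader serves one unit at every level, and she takes $L$ followers along when she moves. Stability forces three quarters of the demand to be served, on average over the levels. Some level must therefore follow a reversal within a time window proportional to its demand. This takes $\Omega(1)$ leaders, and hence $\Omega(L)$ agents, per update in that window. ∎

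## 7 Polynomial-Time Rules

Algorithm 1 searches over all partitions. We now show that efficient rules cannot do much better than the trivial bound $n$.

**Theorem 4.** *Let $0<\varepsilon<1$. Suppose that a randomized online rule for symmetric FENGs computes each partition, including $\pi_0$, in polynomial time and has per-update distance $O(n^{1-\varepsilon})$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof sketch.* From a 3SAT formula with $m$ clauses, we build a system in which every stable state either has $O(m^4)$ active variables or reveals a satisfying assignment. An adversary who knows a satisfying assignment can force $D$ variables to be active using $O(m^{10})$ steps, where $D$ is an arbitrarily large polynomial in $m$. A rule with small per-update distance cannot move this far in so few steps. Its initial partition must therefore already be likely to reveal a satisfying assignment. ∎

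The proof uses only the running time needed for $\pi_0$. The difficulty thus lies in choosing a stable partition that is prepared for future updates.

## 8 Conclusion

For Nash stability in symmetric FENGs, the optimal expected number of moves at every update is $\Theta(\log n)$. Knowing the future does not improve this order, and an adaptive adversary does not worsen it. Deterministic rules need linearly many moves. Efficient online rules need almost linearly many unless $\mathrm{NP}=\mathrm{RP}$, which supports the use of average distance as the benchmark for efficient rules.

Our lower bounds use neutral valuations and the freedom to join a coalition against the wishes of its members. It remains open whether they extend to valuations in $\{-1,1\}$ or to individual stability.

## A Missing Proofs in Section 5

**Proof of Lemma 1.** Part 1 holds because replacing $\Phi$ by $\Phi'$ changes each difference $\Phi(y)-\Phi(x)$ by at most $\operatorname{osc}(\Phi'-\Phi)$.

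For part 2, the triangle inequality gives, for every $z$,
$$\Phi(z)-\Phi(y)-s\,d(y,z)\le\big(\Phi(z)-\Phi(x)-s\,d(x,z)\big)-\big(\Phi(y)-\Phi(x)-s\,d(x,y)\big).$$
Now maximize over $z$.

For $s\le\sigma$, part 3 is a special case of part 2. For $s>\sigma$, it follows from $E_s(\Phi,y)\le E_\sigma(\Phi,y)\le E_\sigma(\Phi,x)=0$. ∎

**Proof of Theorem 1.**

*Part 1.* The slope at $x_0$ is at most $0$. By Lemma 1(2), a reset makes $E_{1/4}$ zero, so it leaves a slope of at most $\frac14$. If there is no reset, the slope is below $1$ by definition.

*Part 2.* The gap $\max\Phi-\Phi(x)$ is nonnegative and initially zero. Changing $\Phi$ raises it by at most $\delta/K$ per round. Every jump or reset of length $r$ lowers it by at least $r/4$. The total length during the first $T$ updates is therefore at most $4\delta T$.

*Part 3.* Put
$$\eta=\frac\delta K=\frac1{32L},\qquad M=n+\delta,\qquad s_j=\frac14+\frac j{4L}\quad(0\le j\le L).$$
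For the current function and point, define
$$H=\sum_{j=0}^L2^jE_{s_j}(\Phi,x).$$

At the start of an update, every excess is at most $n$, by part 1. During the update, changes of $\Phi$ add at most $\delta$ to it, and jumps do not increase it. Hence every excess is at most $M$ throughout the rounds.

We show by induction that $\mathbb E[H]\le3M$ after every round. Initially $H=0$, and a reset also makes $H$ zero. Consider one round. Let $H$, $H'$, and $H''$ be the values before the round, after the change of $\Phi$, and after the random choice.

Condition on everything that precedes this random choice, including $\Phi_t$. Let $\sigma$ be the slope after the change of $\Phi$, and let $\ell$ be the number of indices $j$ with $s_j<\sigma$. Only the terms $j=0,\dots,\ell-1$ of $H'$ are nonzero. By Lemma 1,
$$H'\le H+\eta(2^\ell-1)\qquad\text{and}\qquad H''\le H'\le2^\ell M.\tag{1}$$

Suppose that $\ell\ge2$. Then $\sigma-s_{\ell-2}>\frac1{4L}=8\eta$. By Lemma 1(3), a jump to $y$ lowers the term with index $\ell-2$ by at least $2^{\ell-2}\cdot8\eta\,d(x,y)$, and it raises no other term. The jump has probability $1/d(x,y)$. The conditional expectation of $H''$ is therefore at most
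$$H'-2\eta\,2^\ell\le H-\eta\,2^\ell.$$
If instead $\ell\le1$, then (1) gives $H''\le H+3\eta-\eta\,2^\ell$.

In both cases the conditional expectation is at most $H+3\eta-\eta\,2^\ell$. Taking expectations and using $2^\ell\ge H''/M$, we obtain
$$\Big(1+\frac\eta M\Big)\mathbb E[H'']\le\mathbb E[H]+3\eta\le3M\Big(1+\frac\eta M\Big).$$
This completes the induction.

A reset occurs only if the slope after the last round is at least $1$. In that case $E_{s_L}=E_{1/2}\ge\frac12$, so $H\ge2^{L-1}\ge n^2/2$. By Markov's inequality, a reset at update $t$ has probability at most $6M/n^2$. Its length is at most $n$, so its expected cost is at most $6M/n\le9\delta$. Each of the $K$ rounds has expected cost at most $1$. The total is at most $32\delta L+9\delta$. ∎

## B Missing Proofs in Section 6

**Proof of Lemma 2.** The agents are:

- the $k$ variables;
- *anchor sets* $A_1,\dots,A_{g+1}$ with $|A_i|=(i+1)k$;
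- a set $P$ of $(g+2)k+B$ *pins*;
- as many agents with only zero valuations as are needed to reach $n$.

The valuations are as follows, and all others are zero.

- For variables $a,b$, set $v(a,b)=J_{ab}/2$ if they are in the same group, and $v(a,b)=J_{ab}$ otherwise.
- Two anchors have valuation $1$ if they belong to the same set, and $-1$ otherwise.
- For $i\le g$, all valuations between $V_i$ and $A_i$ are $1$.
- All valuations between $P$ and $A_{g+1}$ are $1$.
- For $a\in V_i$, choose valuations $v(a,p)\in\{-1,0,1\}$ such that
$$\sum_{p\in P}v(a,p)=|A_i|+\sum_{b\in V_i\setminus\{a\}}v(a,b)-\theta_a.\tag{2}$$

The right-hand side of (2) has absolute value at most $|P|$. Such a choice therefore exists, and each step can be implemented by changing one valuation $v(a,p)$ by $1$.

Let $\pi$ be NS. We determine its structure.

*Each anchor set lies in one coalition.* Two members of $A_i$ have the same valuations for all other agents. Suppose they are apart and have utilities $u\le u'$. Then the first obtains $u'+1$ by joining the second.

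*Different anchor sets lie in different coalitions.* If $A_i$ and $A_j$ with $i<j$ were together, a member of $A_i$ would have utility at most $|A_i|-1+k-|A_j|<0$. She would prefer to be alone.

*Every pin is with $A_{g+1}$.* A pin obtains at least $|A_{g+1}|-k\ge2k$ there and at most $k$ elsewhere.

*Every $a\in V_i$ is with $A_i$ or with $A_{g+1}$.* She obtains at least $|A_i|-(k-1)>k$ with $A_i$. In a coalition containing neither of these sets, she obtains at most $k-1$.

Define $x_a(\pi)=1$ if $a$ is with $A_{g+1}$, and $x_a(\pi)=0$ otherwise. By (2), the utility of $a\in V_i$ with $A_{g+1}$ minus her utility with $A_i$ is
$$\sum_{p\in P}v(a,p)+\sum_{b\ne a}v(a,b)x_b-|A_i|-\sum_{b\in V_i\setminus\{a\}}v(a,b)(1-x_b)=f_a(x),$$
where $b$ ranges over variables. This proves part 1.

Part 2 is immediate if $d(\pi,\pi')\ge k$. Otherwise, a shortest sequence of moves leaves some member of $A_{g+1}$ unmoved. Two unmoved agents are together in $\pi$ exactly when they are together in $\pi'$. Hence every variable whose value differs must have moved. ∎

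For Theorem 3, fix $L\ge2$ and set
$$m_j=66\cdot3^{L-j}\quad(1\le j\le L),\qquad R=2^{L+7}m_1^2,\qquad q=R^2.$$
Let $S$ be a set of *sites*, divided into $L$ *levels* of $q$ sites each. A *pattern* is a vector in $\{-1,0,1\}^S$ with exactly one nonzero entry in each level.

**Lemma 3.** *There is a set $\mathcal F$ of at most $R^3$ patterns with the following properties.*

1. *The supports of two distinct patterns in $\mathcal F$ share at most one site.*
2. *For every $s\in\{-1,1\}^S$ and every $U\subseteq S$ with $|U|\ge qL/4$, more than $qm_1^2$ patterns in $\mathcal F$ agree with $s$ on their support and have at least $L/8$ support sites in $U$.*

*Proof.* Sample $R^3$ patterns independently and uniformly at random. Fix $s$ and $U$. The number of support sites of a random pattern that lie in $U$ is at most $L$ and has mean at least $L/4$. It is therefore at least $L/8$ with probability at least $1/8$. Independently, the signs agree with $s$ with probability $2^{-L}$.

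The expected number of samples meeting both conditions is thus at least $R^32^{-L-3}=16qm_1^2$. By the Chernoff bound, there are fewer than $8qm_1^2$ of them with probability at most $e^{-2qm_1^2}$. There are at most $4^{qL}$ choices of $(s,U)$, and $m_1\ge66L$. With probability more than $1/2$, every choice therefore has at least $8qm_1^2$ such samples.

The expected number of pairs of samples that share two or more sites is at most
$$\binom{R^3}2\binom L2q^{-2}\le\frac{qL^2}4.$$
With probability at least $3/4$, there are at most $qL^2\le qm_1^2$ such pairs. Fix an outcome in which both events occur, and delete one sample from each such pair. ∎

**Proof of Theorem 3.**

*The system.* For each sign vector $b\in\{-1,1\}^L$, we define a threshold system. Write $\mu_w=m_j$ for a site $w$ of level $j$.

- For every $\chi\in\mathcal F$, there is a *leader* with threshold $\langle\chi,\mu\rangle+4L$. She forms a group with $L$ *followers*. Each follower has threshold $1$ and coupling $2$ with her.
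- Every site $w$ of level $j$ has $2m_j$ *controls*, each with threshold $-m_j-34b_j$. Each control forms her own group. Two controls of the same site have coupling $-1$.
- Leader $\chi$ has coupling $\chi_w$ with each control of site $w$.
- Distinct leaders $\chi,\chi'$ have coupling $-\langle\chi,\chi'\rangle$, which lies in $\{-1,0,1\}$ by Lemma 3(1).

Only the thresholds of the controls depend on $b$.

*Stable states.* Consider a stable state $x$. A follower of $\chi$ has field $2x_\chi-1$, so she agrees with her leader. Let $c_w$ be the number of active controls of site $w$ minus $\mu_w$, so that $|c_w|\le\mu_w$. Put
$$y=\sum_{\chi\in\mathcal F}x_\chi\,\chi,\qquad\rho=c-y.$$
Using $\langle\chi,\chi\rangle=L$, the fields of a leader $\chi$ and of a control $a$ at a site $w$ of level $j$ are
$$f_\chi=\langle\chi,\rho\rangle+3Lx_\chi-4L,\qquad f_a=34b_j-\rho_w+x_a.\tag{3}$$

Every active leader satisfies $\langle\chi,\rho\rangle\ge L$. Summing over active leaders gives
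$$L\sum_\chi x_\chi\le\langle y,\rho\rangle=\sum_w(c_w-\rho_w)\rho_w\le\sum_w\frac{c_w^2}4\le\frac{qLm_1^2}4.\tag{4}$$

Call a site $w$ of level $j$ *served* if $b_jy_w\ge m_j/2$. We claim that every unserved site has $|\rho_w|\ge33$. There are three cases.

- If $c_w=b_jm_j$, then $b_j\rho_w>m_j/2\ge33$.
- If $b_j=1$ and $c_w\ne m_j$, some control of $w$ is inactive, and (3) gives $\rho_w\ge34$.
- If $b_j=-1$ and $c_w\ne-m_j$, some control of $w$ is active, and (3) gives $\rho_w\le-33$.

Suppose that at least a quarter of the sites are unserved. Apply Lemma 3(2) with $U$ the set of unserved sites and $s$ the signs of $\rho$, choosing an arbitrary sign where $\rho_w=0$. Then more than $qm_1^2$ leaders have $\langle\chi,\rho\rangle\ge33L/8>4L$. By (3) they are all active, contradicting (4). Thus *in every stable state, fewer than a quarter of the sites are unserved.*

*The sequence.* Let $b$ run through $\{-1,1\}^L$ like a binary counter, with $b_1$ as the most significant digit. Reversing $b_j$ changes $2qm_j$ thresholds by $68$ each, which takes $136qm_j$ steps.

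Let $b^{(j)}$ be $b$ with its $j$th sign reversed. Between the visits to $b$ and $b^{(j)}$, no digit $i<j$ changes, and each digit $i\ge j$ changes $2^{i-j}$ times. The number of steps between these visits is therefore
$$\sum_{i=j}^L2^{i-j}\cdot136qm_i=136qm_j\sum_{i=j}^L\Big(\frac23\Big)^{i-j}\le408qm_j.\tag{5}$$

*The cost.* Translate the sequence into FENGs by Lemma 2, and consider any rule. Let $x^b$ be its random state at the visit to $b$.

Choose $b$ and a site $w$ uniformly, independently of each other and of the rule. Let $j$ be the level of $w$. The pair $(b^{(j)},w)$ is also uniformly distributed. Hence, with probability more than $1/2$, site $w$ is served both in $x^b$ and in $x^{b^{(j)}}$. We can therefore fix $b$ and $j$ such that, in expectation, at least $q/2$ sites of level $j$ are served in both states.

At each such site, the two values of $y_w$ differ by at least $m_j$. Changing one leader changes $y$ at only one site of level $j$, and only by $1$. So in expectation at least $qm_j/2$ leaders differ between the two states, and their followers differ as well. By Lemma 2, the expected distance between the two partitions is at least $(L+1)qm_j/2$. By (5) and the triangle inequality, some update between the two visits has expected distance at least $(L+1)/816$.

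The number of variables and all thresholds are $2^{O(L)}$ in absolute value. For every sufficiently large $n$, Lemma 2 therefore applies with $L=\Omega(\log n)$. ∎

## C Missing Proofs in Section 7

**Proof of Theorem 4.** Take a 3SAT formula with $m\geq3$ clauses, each containing three literals on distinct propositional variables. We may assume that $m$ exceeds any fixed constant. Index the clauses cyclically. An *occurrence* is a clause together with one of its literals. Two occurrences *conflict* if their literals are complementary.

Set
$$Y_*=1000m^4,\qquad Z=3mY_*+3,\qquad D=m^{\lceil14/\varepsilon\rceil}.$$
For large $m$, we have $D\ge2Y_*$ and $D\ge Z$.

*The system.* Define a symmetric matrix $Q$ indexed by occurrences. If $o$ and $o'$ belong to the same clause, including the case $o=o'$, let $Q_{oo'}=2$. Otherwise, let
$$Q_{oo'}=\mathbf 1[o\text{ and }o'\text{ conflict}]-\mathbf 1[\text{their clauses are cyclically adjacent}].$$

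Each occurrence has $D$ *voters* with threshold $-3$ and $Z$ *guards* with threshold $1$. All voters and guards of one clause form a group. A voter of $o$ and a different voter of $o'$ have coupling $-Q_{oo'}$. A guard of $o$ has coupling $-2$ with every voter of $o$. These couplings lie in the permitted sets. We call this the *initial system*. Later steps change only the thresholds of guards.

In a state, let $y_o$ and $z_o$ count the active voters and guards of $o$. Let $Y_c$ count the active voters of clause $c$, and let $Y=\sum_cY_c$. For an occurrence $o$ of clause $c$,
$$(Qy)_o=2Y_c-Y_{c-1}-Y_{c+1}+\sum_{o'\text{ conflicting with }o}y_{o'}.\tag{6}$$
A voter $a$ of $o$ has field $3+2x_a-(Qy)_o-2z_o$. Whatever the thresholds of the guards are, every stable state therefore satisfies
$$y_o>0\ \Longrightarrow\ (Qy)_o+2z_o\le5,\tag{7}$$
$$y_o<D\ \Longrightarrow\ (Qy)_o+2z_o\ge3.\tag{8}$$

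A *selection* consists of one occurrence $o_c$ from each clause $c$. It is *clean* in a state if no occurrence that conflicts with a selected one has an active voter.

**Claim 1.** *If a stable state has a clean selection none of whose guards is active, then $Y\ge D$.*

By (6), we have $\sum_c(Qy)_{o_c}=\sum_c(2Y_c-Y_{c-1}-Y_{c+1})=0$. Some selected occurrence $o$ thus has $(Qy)_o+2z_o\le0$, and (8) gives $y_o=D$. This proves Claim 1.

**Claim 2.** *In a stable state with $Y\ge Y_*$, select from each clause an occurrence with the most active voters. Every selected occurrence has at least $Y/(6m)$ active voters, and the selection is clean. In particular, it yields a satisfying assignment.*

Multiply (7) by $y_o$ and sum over $o$. Together with (6), this gives
$$\sum_c(Y_c-Y_{c+1})^2\le y^{\mathsf T}Qy\le5Y.$$
Since $Y\ge1000m^4$, adjacent clause totals differ by at most $\sqrt{5Y}\le Y/(14m^2)$. Some total is at least $Y/m$, so every total is at least $Y/m-Y/(14m)\ge Y/(2m)$. Each selected occurrence therefore has at least $Y/(6m)$ active voters.

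If $o$ conflicts with a selected occurrence, then (6) gives
$$(Qy)_o\ge\frac Y{6m}-\frac Y{7m^2}\ge\frac Y{9m}>5.$$
By (7), $y_o=0$, so the selection is clean. All selected occurrences have active voters, so no two of them conflict. Making their literals true satisfies the formula. This proves Claim 2.

*The sequence.* Suppose that the formula is satisfiable, and fix a selection $W$ without conflicts. For every occurrence outside $W$, lower the thresholds of its guards from $1$ to $1-2Y_*$. This takes
$$T=2m\cdot Z\cdot2Y_*=O(m^{10})$$
steps. Call the result the *final system*.

**Claim 3.** *Every stable state of the final system has $Y\ge D$.*

Guards of occurrences in $W$ have negative fields, so they are inactive. A guard of $o\notin W$ has field $2Y_*-1-2y_o$. For such an occurrence, $z_o=Z$ if $y_o<Y_*$, and $z_o=0$ otherwise. Moreover, (6) gives $(Qy)_o\ge-Y$, so (7) implies
$$y_o>0\text{ and }z_o=Z\ \Longrightarrow\ Y\ge2Z-5>6mY_*.\tag{9}$$

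Suppose that $Y<Y_*$. Then every $o\notin W$ has $z_o=Z$, and hence $y_o=0$ by (9). The selection $W$ is thus clean and has no active guard. Claim 1 gives $Y\ge D>Y_*$, a contradiction.

Hence $Y\ge Y_*$, and we can take the clean selection from Claim 2. Suppose that a selected occurrence $o$ has an active guard. Then $z_o=Z$ and $Y/(6m)\le y_o<Y_*$, which contradicts (9). So no selected occurrence has an active guard, and Claim 1 gives $Y\ge D$. This proves Claim 3.

*The algorithm for 3SAT.* Apply Lemma 2 with $g=m$, $k=3m(D+Z)$, and $B=2Y_*$. It gives games with $n=O(m^3D)$ agents, which is polynomial in $m$. The first game $G_0$ does not depend on $W$.

Run the assumed rule on $G_0$ to obtain $\pi_0$, and accept exactly when $x(\pi_0)$ has $Y\ge Y_*$. This takes polynomial time. By Claim 2, an unsatisfiable formula is never accepted.

Now let the formula be satisfiable, and let $p$ be the probability of rejection. Consider the update sequence defined by $W$, which is fixed independently of the rule's random choices. Since the rule is online, the distribution of $\pi_0$ does not depend on this continuation. If $x(\pi_0)$ has $Y<Y_*$, then Claim 3 and Lemma 2 give $d(\pi_0,\pi_T)\ge D-Y_*\ge D/2$. Therefore
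$$\frac{pD}2\le\mathbb E[d(\pi_0,\pi_T)]\le T\cdot O(n^{1-\varepsilon})=O(m^{13}D^{1-\varepsilon})=O(D/m).$$
Thus $p\le1/2$ for sufficiently large $m$. It follows that 3SAT is in RP, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
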